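\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mml}{\ensuremath{\mu\mathsf{GML}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\out}{\mathit{out}}
\newcommand{\up}{\mathit{up}}
\newcommand{\dn}{\mathit{down}}
\newcommand{\kw}[1]{\ensuremath{\mathsf{#1}}}

\title{Self-Stabilising Recurrent GNNs\\ Capture the Graded $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halting recurrent graph neural networks (GNNs) express every node classifier of the graded $\mu$-calculus, and also many classifiers outside it. We identify a class of GNNs that matches the logic exactly. Suppose that a recurrent GNN is correct from every initialisation, and that it decides when to stop by comparing numerical features of adjacent nodes. We prove that its classifier is then definable in the graded $\mu$-calculus, whatever its layer computes. Conversely, every sentence is expressed by such a network, namely a ReLU message-passing network with integer counters that reaches a fixed point from any initial state without knowing the graph size. This characterisation is not relative to monadic second-order logic or to any other background logic. Stopping tests that tolerate small perturbations certify exactly the alternation-free fragment. We also show that simple GNNs express the whole calculus on directed graphs with all features stabilising, which answers a question of Bollen et al.
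\end{abstract}

\section{Introduction}
\label{sec:intro}

A graph neural network (GNN) repeatedly updates a feature vector at each node of a graph, using the vectors of the node's neighbours. Reading a bit off each final vector yields a \emph{node classifier}. For a fixed number of rounds, the logic that serves as a yardstick is graded modal logic, GML~\cite{barcelo}. For \emph{recurrent} GNNs, which iterate until some stopping condition holds, it is the graded $\mu$-calculus \mml.

Bollen, Van den Bussche, Vansummeren and Virtema~\cite{bvvv} proved that every \mml\ sentence is expressed by a recurrent GNN that is guaranteed to halt, although it is not told the size of the graph. Their network consists of Boolean features and a few counters. They closed with two questions. Can the network be made to \emph{converge}, so that all its features stop changing, as in the original proposal of Scarselli et al.~\cite{scarselli}? And when, conversely, does the classifier of a recurrent GNN belong to \mml? Since it does not always do so, work on the second question has assumed in advance that the classifier is definable in some other logic, such as monadic second-order logic (MSO).

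We answer both questions, and need no such assumption. The key is a second feature of the model of Scarselli et al.: its output does not depend on how the features are initialised. Consider \emph{counter GNNs}, whose nodes have a finite control and finitely many counters. Counters can be incremented, decremented, and compared with each other and with the counters of neighbours. Call such a network \emph{self-stabilising} if it reaches a fixed point from every initial state, always with the same output. Our main result is:
\begin{quote}
On finite directed graphs, self-stabilising counter GNNs express exactly the node classifiers definable in \mml.
\end{quote}
The translations are effective, and the networks we construct converge in polynomially many rounds. The upper bound is more general than stated. The layer can be any function at all, as long as the decision to \emph{stop} is made by comparisons. Thus \mml\ consists of the classifiers whose answers can be checked locally by comparing numbers. To our knowledge, this is the first characterisation of the full calculus by GNNs or distributed automata that is not relative to a background logic.

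The standard fragments fit the same picture. Tests that use no numbers certify exactly GML, and tests that survive small perturbations of the numbers certify exactly the alternation-free fragment. Tests that may ask whether $x=y+1$ already go beyond \mml.

Our self-stabilising networks use messages that depend on both ends of an edge, as in~\cite{gilmer}. The \emph{simple} GNNs of~\cite{bvvv} only sum the vectors of the neighbours. For these we prove separately that, from a fixed initialisation, every \mml\ sentence can be evaluated with all features stabilising. This was known for undirected graphs~\cite{bv}. Directed graphs pose a further obstacle, because a node cannot wake up the nodes that it listens to.

The proofs proceed as follows. For a given sentence, the nodes search for signatures of the sentence and of its negation below a common bound, and they raise the bound when both searches fail. A waiting period proportional to the bound eventually flushes out all stale information. For the converse, we replace the numbers by their order types, which gives an MSO property of the unravelling of the graph. We then turn any witness for this property back into numbers on a \emph{finite} cover of the graph, where correctness of the network applies.

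After related work (Section~\ref{sec:related}) and preliminaries (Section~\ref{sec:prelim}), we define the model and state the main theorems in Section~\ref{sec:model}. The two translations occupy Sections~\ref{sec:forward} and~\ref{sec:converse}, and Section~\ref{sec:conclusion} lists what remains open. The result on fragments is proved in the Appendix.

\section{Related work}
\label{sec:related}

The closest works are~\cite{bvvv} and its sequel by Bollen and Vansummeren~\cite{bv}. The sequel turns bisimulation-invariant halting GNNs into converging ones, by a synchronisation protocol for undirected graphs. Both papers discuss a converse relative to MSO, conditional on a graded version of the finite Janin--Walukiewicz theorem of Colcombet et al.~\cite{cdk}. Pflueger et al.~\cite{pflueger} prove a converse relative to a local monadic fixpoint logic. We use none of these preservation theorems.

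Unrelativised characterisations are known for other classes. Reiter~\cite{reiter} captures the least-fixpoint fragment of the modal $\mu$-calculus by asynchronous distributed automata. Bonet~\cite{bonet} captures the Boolean combinations of reachability and safety properties by a class of converging GNNs. Both fragments are alternation-free. Ahvonen et al.~\cite{ahvonen} match floating-point recurrent GNNs with a substitution calculus that is not contained in MSO. Rosenbluth and Grohe~\cite{rg} show that GNNs that know the graph size compute all computable invariants of colour refinement.

Several of our tools come from elsewhere. Signatures are due to Streett and Emerson~\cite{se}, and their computation by lifting to Jurdzi\'nski~\cite{jur}. Local checking followed by a reset~\cite{apvd}, the link between self-stabilisation and local certificates~\cite{bfp}, and order invariance~\cite{ns} are classical in distributed computing. Boldi and Vigna~\cite{boldi} give universal self-stabilising algorithms for anonymous networks, in which nodes store entire views rather than a few counters. The idea behind Lemma~\ref{lem:realise} is that a regular system of order constraints without infinite strict chains can be solved in the integers by spacing values exponentially. It comes from the theory of constraint automata~\cite{dd,efk,dq}, and we prove the version that we need. The Appendix adapts Rabin's separation argument for B\"uchi automata~\cite{rabin70,kv}.

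\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Graphs.}
Graphs are finite and directed. Each node $v$ of a graph $G$ has a label $G(v)$, which is a subset of a fixed finite set of propositions. We write $E_G(v)$ for the set of \emph{successors} (out-neighbours) of $v$, and $n$ for the number of nodes. A \emph{node classifier} $C$ assigns a bit $C(G,v)$ to each node of each graph.

A \emph{covering} from $H$ to $G$ is a label-preserving map $f$ on nodes that sends each $E_H(u)$ bijectively onto $E_G(f(u))$. It need not be surjective. We say that $H$ \emph{covers} $G$ and that $u$ lies \emph{over} $f(u)$. The \emph{unravelling} $U(G,v)$ is the labelled, unordered tree of finite paths from $v$. If $u$ lies over $v$, then $U(H,u)\cong U(G,v)$.

\medskip\noindent\textbf{Graded $\mu$-calculus.}
The formulae of \mml\ are given by
\[
\varphi ::= p \mid \neg p \mid X \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \Diamond_c\varphi \mid \Box_c\varphi \mid \mu X.\varphi \mid \nu X.\varphi \qquad (c\ge 1).
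\]
Here $\Diamond_c\varphi$ says that at least $c$ successors satisfy $\varphi$, and $\Box_c\varphi$ that fewer than $c$ successors falsify it. GML is the fixpoint-free fragment. A sentence is \emph{alternation-free} if no $\mu$-variable is free in a $\nu$-subformula and no $\nu$-variable is free in a $\mu$-subformula. We assume that each variable is bound only once. A subformula of a sentence is \emph{true} at $v$ if it holds there when its free variables are interpreted, recursively, by the fixpoint formulae that bind them.

\medskip\noindent\textbf{The evaluation game.}
Number the variables $X_1,\dots,X_d$ so that outer binders come before inner ones. The positions of the game are the pairs $(v,\alpha)$ of a node and a subformula. At a literal, Verifier wins if and only if the literal is true. She chooses at disjunctions, and Falsifier chooses at conjunctions. For a binder $\pi X.\beta$ with $\pi\in\{\mu,\nu\}$, the play moves to $(v,\beta)$ from both $(v,\pi X.\beta)$ and $(v,X)$. At $(v,\Diamond_c\beta)$ Verifier selects at least $c$ successors of $v$, and at $(v,\Box_c\beta)$ she selects all but fewer than $c$ of them. Falsifier then picks a selected node $w$, and the play moves to $(w,\beta)$. A player who cannot move loses. Verifier wins an infinite play if the variable of least index that occurs infinitely often is a $\nu$-variable.

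\begin{fact}[\cite{ej}; see~\cite{ksv,ckp} for graded modalities]
\label{fact:game}
Verifier wins from $(v,\alpha)$ if and only if $\alpha$ is true at $v$. She has one positional strategy that wins from all such positions.
\end{fact}

\noindent\textbf{MSO on trees.}
We use two classical results on infinite trees.

\begin{fact}[\cite{wal,jl}]
\label{fact:wal}
From an MSO sentence $\chi$ about labelled unordered trees one can compute a \mml\ sentence that holds at a node $v$ of a graph $G$ if and only if $U(G,v)\models\chi$.
\end{fact}

\begin{fact}[Rabin's basis theorem~\cite{rabin72}]
\label{fact:rabin}
If $U(G,v)$ has a finite colouring with a given MSO property, then it has one that arises by unravelling a coloured finite cover of $G$ from a node over $v$.
\end{fact}

The usual statement of the basis theorem provides a finite automaton that computes the colour of each path. Its product with $G$ is the cover in Fact~\ref{fact:rabin}.

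\medskip\noindent\textbf{Simple recurrent GNNs.}
We follow~\cite{bvvv}. A \emph{simple} recurrent GNN initialises a real vector $\mathbf x_v$ from the label of $v$. It then repeatedly applies, at all nodes in parallel, a layer
\[
\textstyle \mathbf x_v\mapsto f\bigl(\mathbf x_v,\sum_{w\in E_G(v)}\mathbf x_w\bigr),
\]
where $f$ is a feedforward ReLU network. The run ends in the first round in which a designated halting coordinate is positive at every node. A node is then classified by whether a designated output coordinate is positive. The GNN is \emph{halting} if its run ends on every graph.

\section{Comparison tests and counter GNNs}
\label{sec:model}

A halting bit can be trusted only if the network was initialised properly. Without that guarantee, a node has to check its features against those of its successors. We now describe the checks that we allow.

Fix a finite set $Q$ of control states, a number $m\ge0$ of registers, and a threshold $h\ge1$. A \emph{state} is an element of $Q\times\R_{\ge0}^m$. It is \emph{integral} if its register values are in $\N$. The \emph{type} of a state, or of an ordered pair of states, records the control states and the outcome ($<$, $=$ or $>$) of every comparison among the register values and $0$. An \emph{assignment} $\sigma$ gives each node of a graph a state. The \emph{view} of $v$ consists of $G(v)$, the type of $\sigma(v)$, and, for each pair type $\tau$, the number of successors $w$ such that $(\sigma(v),\sigma(w))$ has type $\tau$, counted up to $h$. There are finitely many views.

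\begin{definition}
A \emph{comparison test} $T$ consists of $Q,m,h$, a set of accepted views, and a map $\out\colon Q\to\{0,1\}$. An assignment \emph{passes} $T$ if the view of every node is accepted. The test \emph{certifies} a classifier $C$ if every graph $G$ has a passing assignment, and every passing assignment on $G$ has output $C(G,v)$ at each node $v$.
\end{definition}

Replacing each positive value in an assignment by its rank among the positive values preserves all views. So every passing assignment has an integral version with the same outputs.

Any recurrent GNN can use a comparison test as its halting mechanism. Let it have an arbitrary feature space $F$ and an arbitrary layer, which may consult the node labels in every round. Suppose that a state is read off each feature vector, by a map whose range contains all integral states. For instance, the registers may be $m$ of the coordinates. We say that the GNN \emph{halts by $T$} if its run ends in the first round $i\ge0$ in which these states pass $T$, with outputs given by $\out$.

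At the other extreme are networks that use only comparisons throughout.

\begin{definition}
A \emph{counter GNN} consists of $Q,m,h,\out$ and a map $\delta$ from views to $Q\times\{-1,0,1\}^m$ that never prescribes $-1$ for a register holding $0$. It acts on integral assignments. In each round, every node applies $\delta$ to its view, adopts the new control state, and adds the vector to its registers, which we also call \emph{counters}. The GNN is \emph{self-stabilising}, and expresses $C$, if from every integral assignment on every graph $G$ it reaches a fixed point with output $C(G,v)$ at each node $v$.
\end{definition}

A counter GNN is \emph{blind} if $\delta$ depends on the successors only through the numbers of them in each control state, counted up to $h$.

\begin{proposition}
\label{prop:relu}
Every counter GNN is computed, on feature vectors in $\N^{m+1}$, by a layer
\[
\textstyle \mathbf x_v\mapsto f\bigl(G(v),\mathbf x_v,\sum_{w\in E_G(v)}g(\mathbf x_v,\mathbf x_w)\bigr)
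\]
with $f$ and $g$ feedforward ReLU networks. Every blind counter GNN is computed by a simple layer.
\end{proposition}
\begin{proof}
Let $(i,\mathbf x)\in\N^{m+1}$ denote the state with control state number $\min(i,|Q|-1)$ and registers $\mathbf x$. For integers $a$ and $b$, the truth value of $a>b$ is $\mathrm{ReLU}(a-b)-\mathrm{ReLU}(a-b-1)$, and ReLU networks compute all Boolean functions. Hence $g$ can output the indicator vector of the pair type. From the sum, $f$ can determine the view, evaluate $\delta$ and add the result to the registers. In the blind case, store the label and the indicator vector of the control state as features. The plain sum over the successors then contains all the counts that $\delta$ needs.
\end{proof}

\begin{theorem}
\label{thm:main}
The following are equivalent for a node classifier $C$.
\begin{enumerate}
\item $C$ is definable in \mml.
\item $C$ is expressed by a self-stabilising counter GNN.
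\item Some recurrent GNN that halts by a comparison test halts with output $C$ on every graph, from every initial feature map.
\item $C$ is certified by a comparison test.
\end{enumerate}
The translations between (1), (2) and (4) are effective. The GNN in (2) can be chosen to converge in a number of rounds polynomial in $n$ and the largest initial counter value.
\end{theorem}

\begin{theorem}
\label{thm:simple}
Every \mml\ sentence is expressed by a simple halting recurrent GNN whose run, on every directed graph, ends in a fixed point of the layer after polynomially many rounds.
\end{theorem}

In both theorems the degree of the polynomial depends on the sentence. The next example shows that neither of the restrictions in Theorem~\ref{thm:main} can be dropped.

\begin{example}
\label{ex:tight}
Let $C$ select the nodes whose distances to the nearest $p$-node and to the nearest $q$-node are finite and equal. Consider a root followed by two disjoint paths that end in $p$ and in $q$. Whether a \mml\ sentence holds at the root depends only on which of its subformulae are true at the two successors. By the pigeonhole principle, $C$ is not definable in \mml.

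From a \emph{fixed} initialisation, however, a converging network without counters computes $C$: it floods one signal from the $p$-nodes and one from the $q$-nodes, and records whether they arrive together. Moreover, a test that may ask whether $x=y+1$ certifies $C$, since it can check the recurrence for the two distances.
\end{example}

\section{From $\mu$-calculus to converging recurrent GNNs}
\label{sec:forward}

We first define a comparison test for a given sentence (Section~\ref{sec:signatures}). We then give two ways of finding a passing assignment: one that works from any initial state (Section~\ref{sec:restart}), and one that a simple GNN can carry out (Section~\ref{sec:simple}).

Fix a sentence $\varphi$. Let $\bar\varphi$ be its negation, obtained by dualising all operators and using fresh variables. Let $\Phi$ be the set of subformulae of $\varphi$ and $\bar\varphi$. Each $\alpha\in\Phi$ has a dual $\bar\alpha\in\Phi$, and exactly one of the two is true at any node. Number the variables of both sentences $X_1,\dots,X_d$, outer before inner. By adding a vacuous binder we may assume $d\ge1$. Constants hidden in $O(\cdot)$ depend only on $\varphi$.

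\subsection{Signatures and levels}
\label{sec:signatures}

Each node $v$ holds a number $K(v)$, its \emph{level}. For every $\alpha\in\Phi$ it also holds a vector $s(v,\alpha)$ of $d$ numbers, and its control state says whether $\alpha$ is \emph{active}. We write $\le_i$ and $<_i$ for the lexicographic comparison of the first $i$ entries of two vectors, and omit the index when $i=d$.

\begin{definition}
\label{def:justified}
A formula $\alpha\in\Phi$ is \emph{justified} at $v$ in the following cases.
\begin{itemize}
\item $\alpha$ is a literal that holds at $v$.
\item $\alpha$ is a conjunction or a fixpoint formula, and every direct subformula $\beta$ is active at $v$ with $s(v,\beta)\le s(v,\alpha)$. For a disjunction, one such $\beta$ suffices.
\item $\alpha=X_i$ is bound by $\pi X_i.\beta$, the formula $\beta$ is active at $v$, and $s(v,\beta)\le_i s(v,\alpha)$. If $\pi=\mu$, this inequality must be strict.
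\item $\alpha=\Diamond_c\beta$ and at least $c$ successors support $\alpha$, or $\alpha=\Box_c\beta$ and fewer than $c$ successors fail to support $\alpha$. Here $w$ \emph{supports} $\alpha$ if $\beta$ is active at $w$, and $K(w)<K(v)$ or $s(w,\beta)\le s(v,\alpha)$.
\end{itemize}
The test $T_\varphi$ outputs whether $\varphi$ is active. It accepts the view of $v$ if
\begin{enumerate}
\item[(T1)] no successor of $v$ has a larger level than $v$;
\item[(T2)] every formula that is active at $v$ is justified at $v$; and
\item[(T3)] for every $\alpha\in\Phi$, at least one of $\alpha$ and $\bar\alpha$ is active at $v$.
\end{enumerate}
\end{definition}

This is a comparison test, for any threshold that is at least the largest grade in $\varphi$. Call a set of nodes \emph{closed} if it contains the successors of its members.

\begin{lemma}
\label{lem:sound}
If (T1)--(T3) hold at all nodes of a closed set, then at each of these nodes the active formulae are exactly the true ones.
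\end{lemma}
\begin{proof}
Starting from an active position, let Verifier choose the disjuncts and the supporting successors that justify it. The play stays among active positions, so she loses no finite play. On an infinite play the level never increases, so it is eventually constant. Let $X_i$ be the variable of least index that occurs infinitely often. From some point on the vectors along the play are non-increasing for $\le_i$. If $X_i$ were a $\mu$-variable, they would strictly decrease infinitely often, which is impossible on a finite graph. So Verifier wins, and active formulae are true by Fact~\ref{fact:game}. Conversely, if $\alpha$ is true then $\bar\alpha$ is not active, so $\alpha$ is active by (T3).
\end{proof}

\begin{lemma}
\label{lem:signature}
There are vectors $s^*(v,\alpha)\in\{0,\dots,n\}^d$, for $\alpha$ true at $v$, that justify all true formulae when these are the active ones and all levels are equal.
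\end{lemma}
\begin{proof}
Fix the positional strategy of Fact~\ref{fact:game}, and let $x$ be a true position. For a $\mu$-variable $X_i$, consider the finite partial plays from $x$ that follow the strategy and contain no position of a variable $X_j$ with $j<i$. Let $s^*_i(x)$ be the largest number of $X_i$-positions on such a play, or $0$ if there is no such play. For a $\nu$-variable $X_i$, let $s^*_i(x)=0$. A repeated $X_i$-position would close a cycle that Verifier loses, so $s^*_i(x)\le n$.

Let $x\to y$ be a move that follows the strategy. Unless $x$ is an $X_j$-position with $j<i$, we can prefix $x$ to the plays from $y$, so $s^*_i(y)\le s^*_i(x)$. The inequality is strict if $x$ is a position of the $\mu$-variable $X_i$. This gives all the comparisons in Definition~\ref{def:justified}.
\end{proof}

To \emph{lift} an active formula $\alpha$ at $v$ is to replace $s(v,\alpha)$ by its lexicographic successor in $\{0,\dots,K(v)\}^d$, or to deactivate $\alpha$ if there is none. Call $v$ \emph{low} if every $\alpha$ that is true at $v$ is active there and has $s(v,\alpha)\le s^*(v,\alpha)$. A low node satisfies (T3).

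\begin{lemma}
\label{lem:lift}
Let $v$ be low, with $K(v)\ge n$ and all vector entries in $\{0,\dots,K(v)\}$. Suppose that each successor of $v$ is low, or else has a smaller level than $v$ and all its true formulae active. Then $v$ stays low when unjustified formulae are lifted at $v$.
\end{lemma}
\begin{proof}
Let $\alpha$ be true at $v$. If $s(v,\alpha)=s^*(v,\alpha)$, then the witnesses from Lemma~\ref{lem:signature} justify $\alpha$ in the current assignment too. So if $\alpha$ is unjustified, then $s(v,\alpha)<s^*(v,\alpha)$. Since $s^*(v,\alpha)\in\{0,\dots,K(v)\}^d$, the successor of $s(v,\alpha)$ exists and is at most $s^*(v,\alpha)$.
\end{proof}

A counter GNN carries out a lift like an odometer. Each formula has a \emph{status}, which is \kw{idle}, \kw{off}, $\kw{inc}_i$ or $\kw{zero}_i$ with $1\le i\le d$. The formula is active unless its status is \kw{off}. A lift starts in status $\kw{inc}_d$ and makes one of the following steps per round.
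\begin{itemize}
\item In $\kw{inc}_i$: if entry $i$ is below the level, increment it and go to \kw{idle}. Otherwise go to $\kw{zero}_i$.
\item In $\kw{zero}_i$: if entry $i$ is positive, decrement it. Otherwise go to $\kw{inc}_{i-1}$, or to \kw{off} if $i=1$.
\end{itemize}
Until its last step, a lift only decreases the vector. In Lemma~\ref{lem:lift}, the node is therefore also low while lifts are in progress.

\subsection{The restart algorithm}
\label{sec:restart}

We give each node one more counter, the \emph{timer}, and a \emph{mode}, which is \kw{clear}, \kw{rise}, \kw{fall} or \kw{work}. A node \emph{fails} if it is in mode \kw{work} and violates (T3). In each round, a node executes the first of the following rules that applies, if any.
\begin{enumerate}
\item If it fails, or if a successor has a larger level, it \emph{restarts}: it increments its level and enters mode \kw{clear}.
\item In mode \kw{clear}, it sets all statuses to \kw{idle} and decrements every positive counter other than the level. If these were all zero, it enters mode \kw{rise}.
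\item In mode \kw{rise}, it increments the timer if the timer is below the level, and otherwise enters mode \kw{fall}. In mode \kw{fall}, it decrements the timer if the timer is positive, and otherwise enters mode \kw{work}.
\item If it and all its successors are in mode \kw{work}, it advances each lift in progress by one step, and starts a lift of each idle formula that is not justified.
\end{enumerate}
These rules define a counter GNN. Levels never decrease, and no other counter is incremented unless it is below the level.

A closed set is \emph{settled} if none of its nodes changes in the current round. It then never changes again. All its nodes are in mode \kw{work} and satisfy (T1)--(T3), so by Lemma~\ref{lem:sound} their active formulae are the true ones. It remains to show that the whole graph settles.

\begin{lemma}
\label{lem:catchup}
If $u$ has level at least $\ell$ at time $t$, then every node that can reach $u$ has level at least $\ell$ at time $t+n+\ell$.
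\end{lemma}
\begin{proof}
We show, by induction on $j$ and then on $r$, that a node $v$ at distance $j$ from $u$ has level at least $\min(\ell,r)$ at time $t+j+r$. This is clear if $j=0$ or $r=0$. For $j>0$, at time $t+j+r$ some successor of $v$ has level at least $\min(\ell,r+1)$. So $v$ either has that level already or increments its own.
\end{proof}

Let $B$ be the largest initial counter value. Let $\Lambda(t)$ be the maximum of $n$, $B$ and all levels at time $t$. No counter exceeds $\Lambda(t)$ at time $t$.

\begin{lemma}
\label{lem:component}
Let $S$ be a strongly connected component. Suppose that, at time $t$, the nodes outside $S$ that are reachable from $S$ are settled. Put $\lambda=\Lambda(t)+1$. Then $S$ and these nodes are settled after $O(n^2\lambda^d)$ further rounds.
\end{lemma}
\begin{proof}
Let $M$ be the largest level, at time $t$, of a node of $S$ or a successor of such a node. Put $\kappa=\max(M,n)+1\le\lambda$.

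\emph{No level in $S$ ever exceeds $\kappa$.} The first node to exceed $\kappa$ would have to fail at level $\kappa$. Consider the run up to that failure, and let $t_0>t$ be the first time at which a node of $S$ has level $\kappa$. Every node of $S$ reaches level $\kappa$ by a restart, at time $t_0$ or later. By rules 2 and~3 it does not enter mode \kw{work} again before time $t_0+2\kappa$, and it does so with all formulae active and all vectors zero. At that moment it is low. By Lemma~\ref{lem:catchup}, all nodes of $S$ have level $\kappa$ at time $t_0+n+\kappa<t_0+2\kappa$.

Thus, whenever a node of $S$ executes rule~4 at level $\kappa$, its successors in $S$ are in mode \kw{work} at level $\kappa$. Its other successors are settled and have smaller levels. By induction on time and Lemma~\ref{lem:lift}, every node of $S$ that is in mode \kw{work} at level $\kappa$ is low. Such a node does not fail, a contradiction.

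\emph{The time bound.} By Lemma~\ref{lem:catchup}, all levels in $S$ are at least $M$ after $n+\lambda$ rounds. From then on, the largest level $\ell$ in $S$ changes at most $\kappa-M\le n+1$ times. Consider a period during which $\ell$ is constant. After $n+\lambda$ rounds all nodes of $S$ have level $\ell$, so there are no more restarts in this period. After another $O(\lambda)$ rounds all are in mode \kw{work}.

From then on only lifts change anything. Fix $v\in S$ and $\alpha\in\Phi$. Apart from one lift that may already be in progress, each lift of $\alpha$ at $v$ increases its vector in $\{0,\dots,\lambda\}^d$ or switches $\alpha$ off. This remains true if some entries exceed the level. Hence there are $O(\lambda^d)$ lifts. Each has at most one increment and $O(1)$ changes of status, and the decrements outnumber the increments by at most $d\lambda$. So there are only $O(n\lambda^d)$ rounds in the period in which some node of $S$ changes. A round without a change means that $S$ and the nodes reachable from it are settled.
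\end{proof}

\begin{proposition}
\label{prop:restart}
From every integral assignment, the restart algorithm reaches a fixed point within $O(n^3(B+n^3)^d)$ rounds. In this fixed point, $\varphi$ is active exactly where it is true.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:component} to the at most $n$ components, from the sinks upwards. This proves convergence and correctness. For the time bound we must control the growth of $\Lambda$.

Suppose that $\Lambda$ first takes a value $\kappa>\Lambda(0)$ at time $t$. To increase it further, some node must fail at level $\kappa$. That node reached level $\kappa$ by a restart at time $t$ or later, and must then lift some formula $(\kappa+1)^d$ times to switch it off. So $\Lambda$ keeps the value $\kappa$ for at least $(\kappa+1)^d$ rounds. During the $O(n^2\lambda^d)$ rounds allotted to one component, $\Lambda$ therefore grows by $O(n^2)$. Hence $\Lambda\le B+O(n^3)$ throughout, and the bound follows.
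\end{proof}

\subsection{Convergence in a simple recurrent GNN}
\label{sec:simple}

We now construct a blind counter GNN, which cannot compare its counters with those of its successors. Instead, nodes compare their vectors with a common clock and display the results. The clock must stop if the features are to stabilise. We therefore let nodes fall \emph{asleep}, and arrange that a sleeping node can relearn the time from its successors.

The run is divided into \emph{epochs} $k=1,2,\dots$. All awake nodes execute the program below in lockstep. Its control flow consists of nested loops whose bounds depend only on $k$. The loops are implemented by unit increments, decrements and comparisons of \emph{clock counters}, one of which holds $k$. A node falls asleep with all clock counters zero, and keeps its level, statuses and vectors while it sleeps. Initially all nodes are awake at the start of epoch~$1$, with levels and vectors zero. Epoch $k$ has four phases.

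\begin{enumerate}
\item \emph{Calls.} For $i=k,\dots,1$, the awake nodes make a call. They display a signal \kw{bound} in exactly $k$ rounds, then a signal \kw{index} in exactly $i$ rounds, and then a signal \kw{go} in one round. In that round all clock counters are zero, except those holding $k$ and $i$.

A sleeping node increments its counter for $k$ whenever some successor displays \kw{bound}, and its counter for $i$ whenever some successor displays \kw{index}. On \kw{go} it wakes up and makes the same clock transition as the awake nodes. Thus each call wakes all predecessors of awake nodes, with the correct clock.

\item \emph{Reset.} In $k$ rounds, each awake node raises its level to $k$, lowers its vectors to zero and activates all formulae.

\item \emph{Lifting.} The following is repeated $k|\Phi|(k+1)^d$ times. The awake nodes determine their unjustified active formulae by a \emph{sweep}, described below, and lift each of them once. The clock waits a fixed multiple of $k$ rounds for these lifts to finish.

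\item \emph{Decision.} After one more sweep, a node \emph{retires} if it satisfies (T2) and (T3) and was already awake during the last call of phase~1. The clock then counts an auxiliary counter down from $k$ to $0$. Retiring nodes count down their copy of $k$ along with it, and fall asleep. The other awake nodes proceed to epoch $k+1$.
\end{enumerate}

In a sweep, non-modal formulae are checked by comparing the node's own counters. For modal formulae, the clock runs through all $\theta\in\{0,\dots,k\}^d$. For each $\theta$, an awake node $w$ displays the set of its active formulae $\beta$ with $s(w,\beta)\le\theta$. A sleeping node always displays the set of all its active formulae. Awake nodes have level $k$ and sleeping nodes have smaller levels. So when $\theta=s(v,\alpha)$, for $\alpha$ of the form $\Diamond_c\beta$ or $\Box_c\beta$, the successors of $v$ that display $\beta$ are exactly those that support $\alpha$. The node $v$ counts them and records the result. All signals and displayed sets are part of the control state, so the network is blind.

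\begin{lemma}
\label{lem:sleep}
Whenever a node $v$ and all its successors are asleep, $v$ satisfies (T1)--(T3).
\end{lemma}
\begin{proof}
Let $j$ be the last epoch so far in which $v$ was awake. At its end $v$ satisfied (T2) and (T3), and also (T1), because no level exceeded $j$. Suppose that a successor $w$ has been awake in a later epoch, and let $j'$ be the last such epoch. Then $w$ retired in epoch $j'$, so it took part in the last call of that epoch. Hence $v$ was awake in epoch $j'>j$, a contradiction. So the levels, statuses and vectors of $v$ and its successors have not changed since the end of epoch $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Suppose that some node is awake at the start of epoch $n$. After $n-1$ calls the set of awake nodes is closed under predecessors, so no node wakes up at the last call. The sleeping nodes form a closed set. By Lemmas~\ref{lem:sleep} and~\ref{lem:sound}, their active formulae are the true ones, and their levels are below $n$. After phase~2 all awake nodes are low, and by Lemma~\ref{lem:lift} they stay low. At most $n|\Phi|(n+1)^d$ lifts are possible in total, and each repetition in phase~3 performs at least one of them unless all active formulae are justified. So in phase~4 every awake node retires.

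Hence all nodes are asleep by the end of epoch $n$. Epoch $k$ takes $O(k^{2d+1})$ rounds, so this happens within $O(n^{2d+2})$ rounds. As soon as all nodes are asleep, no call is in progress and the assignment is a fixed point. By Lemmas~\ref{lem:sleep} and~\ref{lem:sound}, $\varphi$ is then active exactly where it is true. Proposition~\ref{prop:relu} turns the network into a simple layer. We add a halting coordinate, which indicates that the node is asleep, and an output coordinate, which indicates that $\varphi$ is active.
\end{proof}

\section{From comparison tests to $\mu$-calculus}
\label{sec:converse}

An assignment gives each node unboundedly many bits, and its pair types label edges rather than nodes. So the existence of a passing assignment is not obviously an MSO property of a graph. We work on the unravelling instead (Section~\ref{sec:sketches}), and then return to finite graphs (Section~\ref{sec:realise}). Fix a comparison test $T$.

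\subsection{Sketches and threads}
\label{sec:sketches}

A \emph{sketch} of a tree or a graph colours each node $u$ with a pair type. We think of it as the type of the pair (predecessor of $u$, $u$). We require that, for every edge $(u,u')$, the first component of the colour of $u'$ equals the second component of the colour of $u$. The first component at the root of a tree plays no role. A sketch determines a view and an output at every node.

A \emph{thread} is a finite or infinite sequence $(u_0,r_0),(u_1,r_1),\dots$, where $u_0,u_1,\dots$ is a directed path and each $r_j$ is a register. It is \emph{ascending} if, for every $j$, the colour of $u_{j+1}$ says that register $r_j$ of $u_j$ is at most register $r_{j+1}$ of $u_{j+1}$. \emph{Descending} threads are defined symmetrically, and threads of either kind are \emph{monotone}. A step is \emph{strict} if the inequality is strict.

\begin{definition}
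A sketch is \emph{valid} if all its views are accepted and no monotone thread has infinitely many strict steps.
\end{definition}

Validity of a sketch of a tree is an MSO property. Views are first-order definable, because they count only up to $h$, and a thread can be described by $m$ sets of nodes. By Fact~\ref{fact:wal} we can compute, for $o\in\{0,1\}$, a \mml\ sentence $\psi_o$ such that
\begin{equation}
\label{eq:psi}
\psi_o\text{ holds at }v\text{ in }G \iff U(G,v)\text{ has a valid sketch with output }o\text{ at the root.}
\end{equation}
A passing assignment on a finite graph has finitely many values, so it unravels to a valid sketch. Hence $\psi_o$ holds wherever some passing assignment outputs $o$.

\subsection{Realising a sketch on a finite cover}
\label{sec:realise}

\begin{lemma}
\label{lem:realise}
If $\psi_o$ holds at $v$ in $G$, then some finite cover of $G$ has a passing assignment with output $o$ at a node over $v$.
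\end{lemma}
\begin{proof}
By Fact~\ref{fact:rabin}, there is a finite cover $H$ of $G$ with a valid sketch that has output $o$ at a node $u_0$ over $v$. Here we keep only the nodes reachable from $u_0$.

Add to all types two dummy registers: $\bot$, which equals $0$, and $\top$, which has one common value above all the others. The sketch stays valid. Indeed, after its first strict step a monotone thread can visit a dummy register only at the extreme value towards which it moves, and it then makes no more strict steps.

Let $M=(m+2)|H|$. A monotone thread has at most $M$ strict steps. Otherwise two of them start at the same pair $(u,r)$, and the part between them can be repeated forever. So we can let $\up(u,r)\le M$ be the largest number of strict steps of an ascending thread that ends in $(u,r)$. Define $\dn(u,r)\le M$ in the same way for descending threads.

Put $b=2(m+1)$ and $Z=(m+1)b^{2M+1}$. Call a map $x$ from the registers to $\{0,\dots,Z\}$ \emph{spacious at $u$} if $x(\bot)=0$, $x(\top)=Z$, its values are ordered as the sketch prescribes for $u$, and
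\begin{equation}
\label{eq:gap}
x(r')-x(r)\ \ge\ b^{\,2M+1-\up(u,r)-\dn(u,r')}\qquad\text{whenever }x(r)<x(r').
\end{equation}
The right-hand side is at least $b$. There is a spacious map $x_0$ at $u_0$, whose values are multiples of $b^{2M+1}$.

Given a spacious map $x$ at $u$ and an edge $(u,u')$, we define a map $x'$ at $u'$. The colour of $u'$ says of each register that it equals a value of $x$, or that it lies in the \emph{gap} between two consecutive values $a<a'$ of $x$. In the first case we give it that value. A gap has to receive at most $m$ distinct new values. We place them, in the prescribed order, at
\[
a+i\left\lfloor\frac{a'-a}{m+1}\right\rfloor\qquad\text{for } i=1,2,\dots.
\]
Since $a'-a\ge b$, this cuts the gap into pieces that each have length at least $(a'-a)/b$. The pair $(x,x')$ is ordered as the colour of $u'$ prescribes.

We check that $x'$ satisfies \eqref{eq:gap}. Let $x'(r)<x'(r')$. Let $e$ be a register for which $x(e)$ is the largest value of $x$ that is at most $x'(r)$. Let $e'$ be a register for which $x(e')$ is the smallest value of $x$ that is at least $x'(r')$. Extending threads by one step gives
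\[
\up(u',r)\ge\up(u,e)\qquad\text{and}\qquad\dn(u',r')\ge\dn(u,e').
\]
If $x(e)=x'(r)$ and $x(e')=x'(r')$, then \eqref{eq:gap} for $r,r'$ follows from \eqref{eq:gap} for $e,e'$. Otherwise one of the two added steps is strict, so the exponent in \eqref{eq:gap} drops by at least one. The interval $[x'(r),x'(r')]$ contains a piece of every gap between $x(e)$ and $x(e')$. Its length is therefore at least $(x(e')-x(e))/b$, and \eqref{eq:gap} follows again.

Now let $H'$ have as nodes the pairs $(u,x)$ with $x$ spacious at $u$. The node $(u,x)$ has the label of $u$, and one successor $(u',x')$ for each edge $(u,u')$ of $H$. This graph is finite and covers $H$, hence $G$. Assign to $(u,x)$ the control state that the sketch gives to $u$, and the values of $x$ on the original registers. The view of $(u,x)$ is then the view of $u$. So the assignment passes $T$, and it has output $o$ at $(u_0,x_0)$.
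\end{proof}

\begin{proposition}
\label{prop:converse}
If $T$ certifies $C$, then $\psi_o$ holds at $v$ in $G$ if and only if $C(G,v)=o$.
\end{proposition}
\begin{proof}
Let $\sigma$ be a passing assignment on $G$. If $C(G,v)=o$, then $\sigma$ outputs $o$ at $v$, so $\psi_o$ holds there. Conversely, suppose that $\psi_o$ holds at $v$. Lemma~\ref{lem:realise} gives a finite graph $H'$, a covering $f$ from $H'$ to $G$, and a node $u$ over $v$ at which some passing assignment outputs $o$. Hence $C(H',u)=o$. Coverings preserve views, so $\sigma\circ f$ is another passing assignment on $H'$. It outputs $C(G,v)$ at $u$. Therefore $C(G,v)=C(H',u)=o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1)$\Rightarrow$(2) and the time bound are Proposition~\ref{prop:restart}.

(2)$\Rightarrow$(3). Let the test accept the views on which $\delta$ changes neither the control state nor any register. The integral assignments that pass are exactly the fixed points.

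(3)$\Rightarrow$(4). Every graph has a passing assignment, because the GNN halts. Given any passing assignment, take an integral version and start the GNN from features that encode it. The run ends at once, with the outputs of this assignment. These outputs must therefore agree with $C$.

(4)$\Rightarrow$(1). By Proposition~\ref{prop:converse}, the sentence $\psi_1$ defines $C$.
\end{proof}

\subsection{Decidability and fragments}

The sentences $\psi_0$ and $\psi_1$ can be computed for any test, whether or not it certifies a classifier. This makes the fixed points of counter GNNs open to verification.

\begin{corollary}
It is decidable whether a given counter GNN has, on some graph, two fixed points with different outputs. Equivalence of self-stabilising counter GNNs is decidable.
\end{corollary}
\begin{proof}
Satisfiability of \mml\ is decidable, and satisfiable sentences have tree models of bounded degree~\cite{ksv}. By Rabin's basis theorem they also have finite models. The second claim thus follows from Theorem~\ref{thm:main}.

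For the first, take the test whose passing integral assignments are the fixed points. If two fixed points differ in their output at $v$, then $\psi_0\wedge\psi_1$ holds at $v$. Conversely, if $\psi_0\wedge\psi_1$ holds at a node $v$ of $G$, then Lemma~\ref{lem:realise} gives two finite covers of $G$. Their fibre product over $G$ covers both. The two passing assignments lift to it, and their integral versions are fixed points that disagree at a node over $v$.
\end{proof}

The test $T_\varphi$ uses non-strict comparisons, so an arbitrarily small error in a register can destroy a passing assignment. Call a test \emph{robust} if every passing assignment still passes after all sufficiently small changes of its register values within $\R_{\ge0}$. The next theorem shows that reliance on exact ties is precisely what alternation of fixpoints costs.

\begin{theorem}
\label{thm:fragments}
A node classifier is certified by a robust comparison test if and only if it is definable in alternation-free \mml. It is certified by a comparison test without registers if and only if it is definable in GML.
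\end{theorem}

We prove this in the Appendix.

\section{Concluding remarks}
\label{sec:conclusion}

Two requirements, correctness from every initialisation and stopping by comparisons, cut the power of recurrent GNNs down to exactly the graded $\mu$-calculus. Neither requirement mentions logic, and by Example~\ref{ex:tight} neither can be dropped.

Our results have limits. The self-stabilising networks start from arbitrary vectors of natural numbers, not from arbitrary real vectors. Only their outputs, and not their whole fixed points, are independent of the initialisation. The simple networks of Theorem~\ref{thm:simple} need a fixed initialisation, and we do not know which classifiers simple networks can compute without one.

A more ambitious question concerns stopping tests with arithmetic. The test for $x=y+1$ in Example~\ref{ex:tight} is useful only because it is exact. Suppose that a test may use arbitrary linear inequalities besides exact comparisons, but must remain sound when the arithmetic is subject to small relative errors, as in floating-point computation. Is every classifier certified in this way definable in \mml? Finally, Lemma~\ref{lem:realise} builds directed covers, so it says nothing about networks that are required to be correct only on undirected graphs.

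\appendix
\section{Proof of Theorem~\ref{thm:fragments}}

\noindent\textbf{From formulae to tests.}
For a GML formula, let the control state list a truth value for each subformula, and let the test check the semantic clauses.

Now let $\varphi$ be alternation-free. Consider the graph on $\Phi$ whose edges are the moves of the evaluation game. The variables in any one of its strongly connected components are all of the same kind. Call a component a \emph{$\mu$-component} if it contains a $\mu$-variable. Modify $T_\varphi$ as follows. Drop the levels, and replace each vector by a single register, its \emph{rank}. In a justification, require a strictly smaller rank for moves within a $\mu$-component, and no comparison for the other moves.

No infinite play that follows the justifications stays in a $\mu$-component, so the proof of Lemma~\ref{lem:sound} carries over. To obtain a passing assignment, activate the true formulae. Let the rank of a true position in a $\mu$-component be the length of the longest partial play that follows Verifier's positional strategy and stays in the component. This is finite, because a cycle would be losing. The test uses only strict inequalities, and uses them positively, so it is robust.

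\medskip\noindent\textbf{A B\"uchi automaton for a robust test.}
Let $T$ be a robust test that certifies $C$. In what follows, a \emph{tree} is an unravelling $U(G,v)$. Call a sketch \emph{tame} if its views are accepted and it has no infinite monotone thread at all. Tame sketches are valid. By \eqref{eq:psi} and Proposition~\ref{prop:converse}, they have the correct output at the root.

Every tree has a tame sketch. Cover $G$ by $G\times\{0,1\}$, with an edge from $(v,i)$ to $(w,1-i)$ for each edge $(v,w)$ of $G$. This graph has no self-loops. Take a passing assignment on it, perturb it so that all values are distinct, and unravel it. Every step of a monotone thread is then strict, and there are only finitely many values.

Enrich a sketch by a set $D(u)$ of pairs (register, direction) at each node $u$, chosen arbitrarily at the root. If $D(u)$ is empty, each child receives all pairs. Otherwise a child receives the pairs that continue some pair of $D(u)$ by one step in its direction. By K\"onig's lemma, there is no infinite monotone thread if and only if $D$ is empty infinitely often on every infinite branch.

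Let $P$ be the finite set of enriched colours, and call those with $D=\emptyset$ \emph{final}. A \emph{run from} $a\in P$ is an enriched sketch with accepted views and colour $a$ at the root. It is \emph{accepting} if every infinite branch has infinitely many final colours. A \emph{partial run} colours a finite prefix of the tree. Each node of the prefix is either a \emph{frontier} node, which has no children in the prefix, or has all its children in the prefix and satisfies the local conditions of a run.

\medskip\noindent\textbf{Alternation-free approximations.}
For $a\in P$, let $A^0_a$ be the set of all trees. Let $A^{i+1}_a$ be the set of trees that have a run from $a$ with the following property. At every node, starting with that node's colour, there is a partial run whose frontier consists of proper descendants, each with a final colour $a'$ and a subtree in $A^i_{a'}$. By induction, $A^{i+1}_a\subseteq A^i_a$, and each $A^i_a$ contains all trees with an accepting run from $a$.

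Each $A^i_a$ is definable by an alternation-free sentence. To see this, consider the condition that the children of a node can be coloured so that those with colour $a$ lie in a set $Y_a$ and number between $l_a$ and $l'_a\le\infty$. By Hall's theorem with lower and upper bounds, this is the conjunction, over all $I\subseteq P$, of
\[
\textstyle\Diamond_{\sum_{a\in I}l_a}\bigvee_{a\in I}Y_a\qquad\text{and}\qquad\Box_{1+\sum_{a\in I}l'_a}\bigvee_{a\notin I}Y_a,
\]
where conjuncts of grade $0$ or $\infty$ are omitted. So the local condition of a run is a GML formula that is positive in the $Y_a$. The existence of the required partial runs is then a simultaneous least fixpoint over the sentences for $A^i$. The sets $A^{i+1}_a$ are a simultaneous greatest fixpoint over the sentences so obtained. Writing a simultaneous fixpoint as nested fixpoints of the same kind introduces no alternation.

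\medskip\noindent\textbf{Separation.}
Let $S_i$ be the set of pairs $(a,a')$ such that some tree lies in $A^i_a$ and has an accepting run from $a'$. These sets decrease, so we can fix $i$ with $S_{i+1}=S_i$.

For each $(a,a')\in S_{i+1}$, take such a tree with its two runs. Follow both runs until the second has met a final colour on every branch that has not ended. By K\"onig's lemma this gives a finite prefix. Continue the first run from there by the partial runs in the definition of $A^{i+1}_a$. The result is a finite \emph{piece} with two partial runs, from $a$ and from $a'$. Both meet a final colour on every path to the frontier. The frontier does not contain the root, and its pairs of colours lie in $S_i=S_{i+1}$.

Take one piece for each pair in $S_i$. Give every frontier node the label and the successors of the root of the piece for its pair. This yields a finite graph. Its unravelling from the root of the piece for $(a,a')$ has accepting runs from both $a$ and $a'$. Both are tame sketches, so $a$ and $a'$ have the same output.

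Every tree $U(G,v)$ has an accepting run from some $a'$ with output $C(G,v)$. It lies in $A^i_{a'}$. If it also lies in $A^i_a$, then $(a,a')\in S_i$, so $a$ has output $C(G,v)$ as well. Hence $C$ is defined by the disjunction of the sentences for $A^i_a$, over all $a$ with output $1$.

Finally, suppose that $T$ has no registers. Then it is robust and every colour is final. Redefine $A^i_a$ as the set of trees with a partial run from $a$ whose frontier consists of the nodes at depth $i$. This set is definable in GML. The separation argument goes through with pieces of depth at most one, so $C$ is definable in GML. \qed

\end{document}
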